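# Semilocal Convergence of Newton-like Methods with Arbitrarily Switched Outer Inverses in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton-like methods in which the outer inverse is chosen afresh at each step from a given family. Its range, null space and rank may change in any order, and the steps may be damped. The hypotheses are the Lipschitz-type conditions of Argyros and George, measured in a seminorm attached to the family, together with a scalar criterion. A family with one member gives their convergence theorem under a weaker criterion. When the constants satisfy $L>0$, $K\ge L+M$ and $\ell\le2\mu_0$, and the conditions are centered at the initial point, our two criteria are necessary as well as sufficient. One is exact over all families of bounded operators. The other is exact for undamped steps over all families of outer inverses with a common null space. Applications include block methods in $\ell^1$ and, under a spectral condition, Levenberg–Marquardt shifts of any size.

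**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 49M15

**Keywords:** Newton-like method, outer inverse, Banach space, majorizing sequence, semilocal convergence, arbitrary switching.

## 1. Introduction

Let $X,Y$ be Banach spaces and let $D\subseteq X$ be open and convex. We wish to solve
$$\mathcal J\,(F(x)+G(x))=0,\tag{1.1}$$
where $F:D\to Y$ is Fréchet differentiable, $G:D\to Y$ is continuous and $\mathcal J\in\mathcal L(Y,X)$. Write $f=F+G$. Given an approximation $A(x)\in\mathcal L(X,Y)$ of $F'(x)$, the Newton-like method is
$$x_{n+1}=x_n-A(x_n)^{\#}f(x_n).\tag{1.2}$$
Here $A^{\#}$ denotes an outer inverse of $A$, that is, $A^{\#}AA^{\#}=A^{\#}$.

An operator has many outer inverses, so (1.2) needs a selection rule. Nashed and Chen [10] fix a point $z$ and an outer inverse $\Gamma$ of $A_0=A(z)$, and use
$$\Gamma(x)=[I+\Gamma(A(x)-A_0)]^{-1}\Gamma .\tag{1.3}$$
If $\|\Gamma(A(x)-A_0)\|<1$, this is an outer inverse of $A(x)$ with the same range and null space as $\Gamma$ [10, Lemma 2.2]. The rule carries Kantorovich-type theorems, such as those of Dennis [5] and Yamamoto [14], over to singular problems. Argyros and George [1, Theorem 1] kept the rule and weakened the convergence criterion by using a finer majorizing sequence. Later work reduces the Lipschitz constants by restricting their domain [2, 3].

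With one fixed $\Gamma$, the iterates stay in a translate of its range, and the limit is only known to solve (1.1) for $\mathcal J=\Gamma$. A cheap outer inverse of low rank therefore solves only a few of the equations. Methods that change the subspace have a local theory for cyclic order [11], and a theory for random order under convexity-type assumptions [15]. We know of no Kantorovich-type theorem that allows outer inverses to be switched arbitrarily.

We prove such a theorem. Let $\Sigma\subseteq\mathcal L(Y,X)$ be a nonempty family, and consider
$$x_{n+1}=x_n-\theta_n\,\Gamma_n(x_n)f(x_n),\qquad \Gamma_n\in\Sigma,\quad 0\le\theta_n\le1,\tag{1.4}$$
with no rule imposed on $\Gamma_n$ or $\theta_n$. The main case is a family of outer inverses of $A_0$, but other operators are allowed. The results are as follows.

- We replace $\|\Gamma\,\cdot\,\|$ in the hypotheses of [1] by a seminorm determined by $\Sigma$. Under a scalar criterion, every sequence (1.4) then converges. Its limit solves (1.1) simultaneously for all $\mathcal J\in\Sigma$ that are used with infinite total weight $\sum\theta_n$ (Theorem 1).
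- If $K\ge L+M$, in the notation of [1], convergence of the majorizing recursion for a single outer inverse already implies this criterion (Lemma 1).
- If also $L>0$, $\ell\le2\mu_0$ and $z=x_0$, the criterion cannot be weakened over the class of all families. The same holds for a weaker criterion that covers undamped steps with outer inverses sharing a null space (Theorem 2).

Three ingredients come from earlier work. The seminorm adapts the variation norms that Beyn and Elsner [4] and Vladimirov, Elsner and Beyn [13] use for products of matrices. Bounding the linearization error by center-Lipschitz constants is known from [6, 7, 8]. Comparing the length of a step with the decrease of the residual is standard for damped Newton methods; see [12].

Section 2 contains the convergence theorem and its converse. Section 3 treats special cases and examples.

## 2. Semilocal convergence analysis

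We begin with the scalar majorants. Fix $K,\eta>0$, $\;L,M,\mu_0,\mu_2,\tau\ge0$ and $0\le\ell<1$, and put $\mu=\mu_0+\mu_2$. Let $a(0)=0$ and $a(t)=\ell+Lt$ for $t>0$, and define
$$\omega(t,s)=(\mu+Mt)s+\int_0^s\min\{Kv,\ a(t)+\ell+Lt+(L+M)v\}\,dv .\tag{2.1}$$
Both functions are nondecreasing in each argument.

A *path* is a finite sequence $(r_n,\rho_n)_{0\le n\le N}$ with $(r_0,\rho_0)=(\tau,\eta)$ such that, for $n<N$ and $s_n=r_{n+1}-r_n$,
$$a(r_n)<1,\qquad 0\le s_n\le\frac{\rho_n}{1-a(r_n)},\qquad \rho_{n+1}=\rho_n-(1-a(r_n))s_n+\omega(r_n,s_n).\tag{2.2}$$
Below, $r_n$ will bound the distance from $z$ and $\rho_n$ will bound the residual. Always taking the largest step gives the sequence
$$t_0=\tau,\qquad t_1=\tau+\frac{\eta}{1-a(\tau)},\qquad t_{n+2}=t_{n+1}+\frac{\omega(t_n,t_{n+1}-t_n)}{1-a(t_{n+1})}.\tag{2.3}$$
Our two criteria are:

**(H)** Every path has $a(r_N)<1$, and the supremum $r^*$ of $r_N$ over all paths is finite.

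**(H₀)** $a(t_n)<1$ for all $n$, and $t^*=\lim t_n$ is finite.

Clearly (H) implies (H₀). If $L>0$, the finiteness requirements are automatic.

Call a nonnegative triple $(\hat K,\hat M,\hat\mu)$ *admissible* if $\hat K>0$, $\hat K\ge L+\hat M$, and $\omega(t,s)\le(\hat Ks/2+\hat Mt+\hat\mu)s$ for all $t,s\ge0$. By (2.1), the triples
$$(\max\{K,L+M\},\,M,\,\mu)\qquad\text{and}\qquad(M+3L,\ M+2L,\ \mu+2\ell)\tag{2.4}$$
are admissible, the second provided that $M+3L>0$.

**Lemma 1.** *Let $(\hat K,\hat M,\hat\mu)$ be admissible. Put $\sigma(t)=1-\ell-Lt$ and $\delta(t)=\sigma(t)-\hat Mt-\hat\mu$.*

*(a) Define $\hat t_0=\tau$, $\hat t_1=\tau+\eta/\sigma(\tau)$ and*
$$\hat t_{n+2}=\hat t_{n+1}+\frac{\hat K(\hat t_{n+1}-\hat t_n)+2(\hat M\hat t_n+\hat\mu)}{2\sigma(\hat t_{n+1})}\,(\hat t_{n+1}-\hat t_n).\tag{2.5}$$
*If $\sigma(\hat t_n)>0$ for all $n$ and $\{\hat t_n\}$ is bounded, then every path satisfies $r_n\le\hat t_n$. In particular (H) holds.*

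*(b) If $\delta(\tau)>0$ and $2\hat K\eta\le\delta(\tau)^2$, then (H) holds.*

*(c) Let $\tau=0$ and $L>0$. Then (H) holds for every $K>0$ if and only if*
$$\mu+3\ell<1\quad\text{and}\quad 2(M+3L)\eta\le(1-\mu-3\ell)^2.\tag{2.6}$$

**Proof.** Since $1-a\ge\sigma$, every path satisfies
$$\sigma(r_n)s_n\le\rho_n,\qquad \rho_{n+1}\le\rho_n-\delta(r_n)s_n+\tfrac12\hat Ks_n^2.\tag{2.7}$$

(a) Put $d_j=\hat t_{j+1}-\hat t_j>0$ and $c=L+\hat M$. If $d_{j+1}>d_j$ for some $j$, then (2.5) gives $d_{j+2}/d_{j+1}\ge d_{j+1}/d_j>1$. The steps would then increase forever, contradicting boundedness. Hence $d_{j+1}\le d_j$ for all $j$.

Define continuous functions $W$ and $\psi$ by
$$W(\hat t_j+\alpha)=\sum_{i<j}d_i^2+\alpha^2\quad(0\le\alpha\le d_j),\qquad \psi(t)=\eta-\int_\tau^t\delta+\frac{\hat K-c}{2}\,W(t).$$
For $0\le\alpha\le d_j$ we have $\psi(\hat t_j+\alpha)=\psi(\hat t_j)-\delta(\hat t_j)\alpha+\hat K\alpha^2/2$. Induction with (2.5) gives $\psi(\hat t_j)=\sigma(\hat t_j)d_j$. On each interval $[\hat t_j,\hat t_{j+1}]$ the function $\psi$ is therefore nonnegative and convex, and $\psi'\ge-\delta\ge-\sigma$. Two facts follow.

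1. The function $t+\psi(t)/\sigma(t)$ is nondecreasing, because its derivative on each interval is $1+\psi'/\sigma+L\psi/\sigma^2\ge0$. It maps $\hat t_j$ to $\hat t_{j+1}$.
2. We have $\psi\le d_j\sigma$ on $[\hat t_j,\hat t_{j+1}]$, because $\psi-d_j\sigma$ is convex there and nonpositive at both ends.

We show by induction that $r_n\le\hat t_n$ and $\rho_n\le\psi(r_n)$. This is true for $n=0$. Assume it for $n$, and write $r_n=\hat t_j+\alpha$ with $0\le\alpha\le d_j$. By (2.7) and the two facts,
$$r_{n+1}\le\hat t_{n+1},\qquad r_{n+1}\le\hat t_{j+2},\qquad s_n\le d_j .$$
Consequently
$$W(r_{n+1})-W(r_n)-s_n^2=\begin{cases}2\alpha s_n,&\alpha+s_n\le d_j,\\ 2(d_j-\alpha)(d_j-s_n),&\alpha+s_n>d_j,\end{cases}$$
which is nonnegative in both cases. By (2.7) and $\hat K\ge c$,
$$\rho_{n+1}\le\psi(r_n)-\int_{r_n}^{r_{n+1}}\delta+\frac{\hat K-c}{2}s_n^2\le\psi(r_{n+1}).$$

(b) Let $R$ be the smaller zero of $P(t)=\eta-\delta(\tau)(t-\tau)+\hat K(t-\tau)^2/2$. On $[\tau,R)$ we have $0<-P'\le\delta\le\sigma$. Suppose $r_n<R$ and $\rho_n\le P(r_n)$. Then (2.7) and strict convexity give $s_n\le-P(r_n)/P'(r_n)<R-r_n$, and (2.7) also gives $\rho_{n+1}\le P(r_{n+1})$. So all paths stay in $[\tau,R)$, where $a<1$.

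(c) Sufficiency follows from (b) with the second triple in (2.4). If (2.6) fails, then $P(t)=\eta-(1-\mu-3\ell)t+(M+3L)t^2/2$ has a positive minimum on $[0,\infty)$. Take $N$ equal steps $s=(1-\ell)/(LN)$, and define $\rho_n$ by the recursion in (2.2).

In the limit $K\to\infty$, the minimum in (2.1) is its second entry. The limiting increments are $\rho_{n+1}-\rho_n=P'(r_n)s+O(s^2)$ for $n\ge1$, and $O(s)$ for $n=0$. The limiting values are thus $\rho_n=P(r_n)+O(1/N)$, uniformly in $n\le N$. Choosing first $N$ and then $K$ large, we get $\rho_n>s$ for all $n\le N$. This is a path with $a(r_N)=1$, so (H) fails. ∎

Next we define the seminorm. For $\Gamma\in\Sigma$ let $T_\Gamma=I-A_0\Gamma$. For $y\in Y$ put
$$\|y\|_\Sigma=\sup\sum_{k=1}^m\|\Gamma_kT_{\Gamma_{k-1}}\cdots T_{\Gamma_1}y\|\in[0,\infty],\tag{2.8}$$
where the supremum runs over all finite sequences in $\Sigma$. This is the supremum of the total lengths of the undamped iterations for the linear equation $y+A_0x=0$, started at $0$. It is a supremum of continuous seminorms, so the triangle inequality and the mean value inequality hold for it. For $E\in\mathcal L(X,Y)$ put $\|E\|_\Sigma=\sup_{\|h\|\le1}\|Eh\|_\Sigma$.

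**Lemma 2.** *(a) The seminorm $\pi=\|\cdot\|_\Sigma$ satisfies*
$$\|\Gamma y\|+\pi(T_\Gamma y)\le\pi(y)\qquad(\Gamma\in\Sigma,\ y\in Y),\tag{2.9}$$
*and it is the smallest seminorm that does so.*

*(b) If $\Sigma$ consists of outer inverses of $A_0$ with a common null space, then $\|T_\Gamma y\|_\Sigma=0$ and $\|y\|_\Sigma=\sup_{\Gamma\in\Sigma}\|\Gamma y\|$.*

*(c) Let $\|A(x)-A_0\|_\Sigma\le\alpha<1$, $\|y\|_\Sigma<\infty$, $\Gamma\in\Sigma$ and $0\le\theta\le1$. Then $\Gamma(x)$ exists, and $h=-\theta\,\Gamma(x)y$ satisfies*
$$\|y+A(x)h\|_\Sigma+(1-\alpha)\|h\|\le\|y\|_\Sigma,\qquad \theta\|\Gamma y\|\le2\|h\|.\tag{2.10}$$

**Proof.** (a) Restricting (2.8) to sequences that begin with $\Gamma$ gives (2.9). For any $\pi$ satisfying (2.9), telescoping bounds each sum in (2.8) by $\pi(y)$.

(b) We have $\Gamma T_\Gamma y=0$, so every member of $\Sigma$ annihilates $T_\Gamma y$. A vector annihilated by all of $\Sigma$ is fixed by every $T_{\Gamma'}$, and hence has seminorm zero. Only the first term in (2.8) remains.

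(c) Put $E=A(x)-A_0$. Since $\|\Gamma E\|\le\|E\|_\Sigma<1$, the operator $\Gamma(x)$ exists. The identity $(I+\Gamma E)h=-\theta\Gamma y$ gives the second inequality. For $\theta=1$ it also gives
$$h=-\Gamma(y+Eh),\qquad y+A(x)h=T_\Gamma(y+Eh).\tag{2.11}$$
Applying (2.9) to $y+Eh$, we obtain
$$\|h\|+\|y+A(x)h\|_\Sigma\le\|y+Eh\|_\Sigma\le\|y\|_\Sigma+\alpha\|h\|.$$
This is the first inequality for $\theta=1$. It is trivial for $\theta=0$, and its left side is convex in $\theta$. ∎

We use the following conditions.

**(C)** $F,G,A,z$ and $\Sigma$ are as in Section 1. There are a convex set $D_0\subseteq D$ and a point $x_0\in D_0$ with $\|x_0-z\|\le\tau$ and $\|f(x_0)\|_\Sigma\le\eta$, such that for all $x,x'\in D_0$,
$$\|F'(x)-F'(x')\|_\Sigma\le K\|x-x'\|,\tag{2.12}$$
$$\|F'(x)-A(x)\|_\Sigma\le M\|x-z\|+\mu_0,\tag{2.13}$$
$$\|G(x)-G(x')\|_\Sigma\le\mu_2\|x-x'\|,\tag{2.14}$$
$$\|A(x)-A_0\|_\Sigma\le L\|x-z\|+\ell.\tag{2.15}$$

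The usual choice is $z=x_0$ and $\tau=0$. Allowing $\tau>0$ lets us restart at a later iterate. By Lemma 2(a), it suffices to verify (C) in any seminorm satisfying (2.9). We write $\overline U(x,r)$ for a closed ball.

**Theorem 1.** *Assume (C).*

*(i) Suppose that (H) holds and $\overline U(x_0,r^*-\tau)\subseteq D_0$. Then, for every choice of $\Gamma_n\in\Sigma$ and $\theta_n\in[0,1]$, the sequence (1.4) is well defined and*
$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le r^*-\tau .\tag{2.16}$$
*Its limit $x^*$ satisfies $\Gamma f(x^*)=0$ for every $\Gamma\in\Sigma$ with $\sum_{n:\,\Gamma_n=\Gamma}\theta_n=\infty$. More generally, $x^*$ solves (1.1) whenever there are numbers $\kappa_n\ge0$ with*
$$\sum\kappa_n=\infty,\qquad \kappa_n\|\mathcal Jy\|\le\theta_n\|\Gamma_ny\|\quad(y\in Y,\ n\ge0).\tag{2.17}$$

*(ii) Suppose that $\Sigma$ consists of outer inverses of $A_0$ with a common null space, that $\theta_n=1$ for all $n$, that (H₀) holds, and that $\overline U(x_0,t^*-\tau)\subseteq D_0$. Then, for every choice of $\Gamma_n\in\Sigma$, the sequence (1.4) is well defined and converges to a point $x^*$ with $\Gamma f(x^*)=0$ for all $\Gamma\in\Sigma$. Moreover,*
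$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n.\tag{2.18}$$

**Proof.** Let $x,x+h\in D_0$ and $\|x-z\|\le t$. Then $\|A(x)-A_0\|_\Sigma\le a(t)$. Let $x'$ be the point of the segment $[x,x+h]$ at distance $v$ from $x$. By (2.12) and (2.13),
$$\|F'(x')-A(x)\|_\Sigma\le\mu_0+Mt+Kv .$$
Passing through $A(x')$ and $A_0$ instead, we get
$$\|F'(x')-A(x)\|_\Sigma\le\mu_0+M(t+v)+\ell+L(t+v)+a(t).$$
The mean value inequality and (2.14) now give
$$\|f(x+h)-f(x)-A(x)h\|_\Sigma\le\omega(t,\|h\|).\tag{2.19}$$

(i) We show by induction that $x_0,\dots,x_n$ exist and lie in $D_0$, that the lengths $s_k=\|x_{k+1}-x_k\|$ for $k<n$ generate a path, and that $\|f(x_n)\|_\Sigma\le\rho_n$. For $n=0$ this is part of (C).

Assume it for $n$. Then $\|x_n-z\|\le r_n$, and $a(r_n)<1$ by (H). By Lemma 2(c), $x_{n+1}$ exists and
$$\|f(x_n)+A(x_n)(x_{n+1}-x_n)\|_\Sigma\le\rho_n-(1-a(r_n))s_n .$$
The right side is therefore nonnegative, so $s_n$ extends the path. Hence $\|x_{n+1}-x_0\|\le r_{n+1}-\tau\le r^*-\tau$, and $x_{n+1}\in D_0$. Adding (2.19) gives $\|f(x_{n+1})\|_\Sigma\le\rho_{n+1}$. This completes the induction and proves (2.16).

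Under (2.17), the second inequality in (2.10) gives $\sum\kappa_n\|\mathcal Jf(x_n)\|\le2(r^*-\tau)$. Since $\mathcal Jf(x_n)\to\mathcal Jf(x^*)$ and $\sum\kappa_n=\infty$, we get $\mathcal Jf(x^*)=0$. For $\mathcal J=\Gamma\in\Sigma$, take $\kappa_n=\theta_n$ if $\Gamma_n=\Gamma$, and $\kappa_n=0$ otherwise.

(ii) Suppose that $\|x_n-x_0\|\le t_n-\tau$ and $\|f(x_n)\|_\Sigma\le(1-a(t_n))(t_{n+1}-t_n)$, as is true for $n=0$. By Lemma 2(c), $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. In particular $x_{n+1}\in D_0$. By (2.11) and Lemma 2(b), the vector $f(x_n)+A(x_n)(x_{n+1}-x_n)$ has seminorm zero. Thus (2.19) and (2.3) give
$$\|f(x_{n+1})\|_\Sigma\le\omega(t_n,t_{n+1}-t_n)=(1-a(t_{n+1}))(t_{n+2}-t_{n+1}).$$
Induction yields (2.18). Finally, $\|\Gamma f(x_n)\|\le\|f(x_n)\|_\Sigma\to0$ for each $\Gamma\in\Sigma$. ∎

**Remark.** (a) The set $D_0$ may be the ball in the theorem. Constants computed on restricted domains, in the manner of [2, 3], can therefore be used.

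(b) Uniqueness holds in the following form. Let $x,x'\in D_0$ both solve (1.1) for every $\mathcal J\in\Sigma$. Suppose that $h=x'-x$ lies in the range of an outer inverse $\Gamma\in\Sigma$ of $A_0$, and that
$$q=\mu+\ell+\tfrac12(L+M)(\|x-z\|+\|x'-z\|)<1 .$$
Then (2.13)–(2.15) give
$$\|h\|=\|\Gamma A_0h\|\le\|f(x')-f(x)-A_0h\|_\Sigma\le q\|h\|,$$
so $x=x'$. Some restriction on $h$ is needed, also in the uniqueness assertion of [1, Theorem 1], as the function $F(u,v)=u-\eta$ on $\mathbb R^2$ shows.

We now prove the converse of Theorem 1.

**Theorem 2.** *Let $\tau=0$, $L>0$, $K\ge L+M$ and $\ell\le2\mu_0$. If (H) fails, there are finite-dimensional spaces, a problem satisfying (C) with $D_0=X$, and operators $\Gamma_n$ from a finite family $\Sigma$, for which the undamped method (1.4) becomes undefined after finitely many steps. If (H₀) fails, $\Sigma$ can be chosen to consist of right inverses of $A_0$, which are outer inverses with null space $\{0\}$.*

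**Proof.** Take a path with $a(r_N)\ge1$. If (H₀) fails, take the one given by (2.3). After deleting zero steps we may assume that $s_n>0$ for all $n<N$. Then $N\ge1$ and $\rho_n>0$ for all $n\le N$. Put
$$\gamma_n=\frac{s_n}{\rho_n+a(r_n)s_n}\in(0,1]\quad(n<N),\qquad\gamma_N=1 .$$

*The linear data.* Let $Y=\mathbb R^{N+1}$ have the maximum norm and unit vectors $e_0,\dots,e_N$. Let $X$ be the $\ell^1$-sum of $N+1$ copies of $Y$, called blocks, with embeddings $\iota_0,\dots,\iota_N$. Put $T_ny=(1-\gamma_n)y_ne_{n+1}$ for $n<N$, and $T_N=0$. Define
$$\Gamma_n=\gamma_n\iota_n,\qquad A_0\iota_n=(I-T_n)/\gamma_n,\qquad\Sigma=\{\Gamma_0,\dots,\Gamma_N\}.$$
Then $I-A_0\Gamma_n=T_n$ and $\|\Gamma_ny\|+\|T_ny\|\le\|y\|$. By Lemma 2(a), it suffices to verify (C) in the maximum norm. For the path (2.3) all $\gamma_n$ equal $1$, so $A_0\Gamma_n=I$.

*The nonlinear data.* Let $\xi_j(x)$ be coordinate $j$ of block $j$ of $x$. For fixed $n<N$ write
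$$u=\xi_0+\dots+\xi_{n-1},\qquad v=\xi_n,\qquad w=\xi_{n+1}.$$
These are linear in $x$, and $|u|+|v|+|w|\le\|x\|$. Put $k=K-M\ge L$. Let $\lambda_0=0$, and $\lambda_n=\ell$ for $n\ge1$, so that $a(r_n)=\lambda_n+Lr_n$. Let $\beta_n=1$ for $n<N-1$, and $\beta_{N-1}=1/a(r_N)\le1$. Define
$$Z_1=2L(u-r_n)+(k+L)v,\qquad Z_2=(k-L)v-2Lr_n-\lambda_n-\ell,$$
$$q_n=-\frac L2(u+v)^2-\lambda_nv+\frac{(Z_1)_+^2}{2(k+L)}-\frac{(Z_2)_+^2}{2(k-L)},$$
$$p_n=q_n+\beta_nw\,(\ell+L(u+v)),\qquad g_n=\frac M2(u+v)^2+\mu_0(v-\beta_nw).$$
If $k=L$, then $Z_2\le0$ and the last term of $q_n$ is omitted. Take $z=x_0=0$ and
$$F(x)=A_0x-\eta e_0-\sum_{n<N}(p_n+g_n)(x)\,e_{n+1},\qquad G(x)=-\mu_2\sum_{n<N}\xi_n(x)\,e_{n+1},$$
$$A(0)=A_0,\qquad A(x)h=A_0h-\sum_{n<N}(p_n'(x)h)\,e_{n+1}\quad(x\ne0).$$

*Verification of (C).* We have $f(0)=-\eta e_0$, and (2.14) is clear. Next,
$$\partial_vq_n=-L(u+v)-\lambda_n+(Z_1)_+-(Z_2)_+ .$$
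The number $(Z_1)_+-(Z_2)_+$ lies between $0$ and $Z_1-Z_2=2L(u+v)+\lambda_n+\ell$. Hence $|\partial_vq_n|\le\ell+L(|u|+|v|)$. With $\nu=4L^2/(k+L)\in(0,2L]$,
$$\partial_uq_n=\max\{-L(u+v),\ Lv+(\nu-L)u-\nu r_n\},$$
so $|\partial_uq_n|\le L(|u|+|v|)$. All three partial derivatives of $p_n$ are therefore bounded by $\ell+L\|x\|$. This proves (2.15).

The partial derivatives of $g_n$ are bounded by $\mu_0+M\|x\|$, which proves (2.13) for $x\ne0$. At $x=0$ the gradient of $p_n+g_n$ is $(0,\ \mu_0-\lambda_n,\ \beta_n(\ell-\mu_0))$. Its entries are bounded by $\mu_0$ because $\ell\le2\mu_0$.

The function $p_n$ is $C^1$ and quadratic on each of finitely many polyhedra. On these pieces
$$\partial_{vv}p_n\in\{\pm L,\pm k\},\quad|\partial_{uv}p_n|=L,\quad|\partial_{uu}p_n|\le L,\quad\partial_{uw}p_n=\partial_{vw}p_n=\beta_nL,\quad\partial_{ww}p_n=0 .$$
All second partial derivatives of $p_n+g_n$ are thus bounded by $k+M=K$. This proves (2.12).

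*The iteration.* Use $\Gamma_n$ at step $n$, and suppose that $x_1,\dots,x_{N+1}$ all exist. We claim that, for $n\le N$,
$$\xi_j(x_n)=s_j\ \ (j<n),\qquad\xi_j(x_n)=0\ \ (j\ge n),\qquad f(x_n)_n=-\rho_n .\tag{2.20}$$
This holds for $n=0$. Assume it for $n$, and put $y=f(x_n)$, $E=A(x_n)-A_0$, $h=x_{n+1}-x_n$ and $\xi=\xi_n(h)$.

By (2.11), $h$ lies in block $n$. The formula for $\partial_wp_{n-1}$, or $E=0$ when $n=0$, gives $(y+Eh)_n=-\rho_n-\alpha\xi$. Here $\alpha=a(r_n)$ if $n<N$, and $\alpha=1$ if $n=N$. So (2.11) yields
$$\xi=\gamma_n(\rho_n+\alpha\xi).\tag{2.21}$$

For $n<N$ the only solution is $\xi=s_n$. Coordinate $n+1$ of $y+A(x_n)h=T_n(y+Eh)$ then equals $-[\rho_n-(1-a(r_n))s_n]$. Along this step $u=r_n$, $w=0$ and $0\le v\le s_n$, so
$$\partial_vp_n=-a(r_n)+\min\{kv,\ a(r_n)+\ell+Lr_n+Lv\},\qquad\partial_vg_n=\mu_0+M(r_n+v).$$
Also $(Eh)_{n+1}=a(r_n)s_n$. By (2.1), coordinate $n+1$ of $f(x_{n+1})-y-A(x_n)h$ equals $-\omega(r_n,s_n)$. Adding the two contributions gives $f(x_{n+1})_{n+1}=-\rho_{n+1}$, which proves (2.20).

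For $n=N$, equation (2.21) reads $\xi=\rho_N+\xi$. This is impossible, since $\rho_N>0$. ∎

Theorem 2 concerns classes of families. It does not assert necessity for each individual family, in particular for a single fixed outer inverse. The operators used for the necessity of (H) need not be outer inverses. Example 2 below gives a family of outer inverses for which (H) is exact.

## 3. Special cases and applications

**Case 1: one outer inverse.** Let $\Sigma=\{A^{\#}\}$. By Lemma 2(b), $\|y\|_\Sigma=\|A^{\#}y\|$, so (2.12)–(2.15) are conditions (2.29)–(2.32) of [1].

Let $\{\bar t_n\}$ be the majorizing sequence of [1], and suppose that it is increasing and bounded with positive denominators, as required there. Its first two steps use separate constants. They lead from $z$ to a point within $\tau=\bar t_2$ of $z$, at which the residual is at most $(1-\ell-L\bar t_2)(\bar t_3-\bar t_2)$. Restart there, with this bound as $\eta$. Since $\omega(t,s)\le(Ks/2+Mt+\mu)s$, induction gives
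$$t_n\le\bar t_{n+2},\qquad t_{n+1}-t_n\le\bar t_{n+3}-\bar t_{n+2}.$$
So Theorem 1(ii) contains the convergence assertion and the error bounds of [1, Theorem 1]. If $K\ge L+M$, then $\hat t_n=\bar t_{n+2}$ for the triple $(K,M,\mu)$, and Lemma 1(a) shows that even (H) holds at the restart point.

The criterion is strictly weaker. For Newton's method, with $M=\mu=\ell=\tau=0$ and first-step constants equal to $L$, condition (3.55) of [1] is
$$\eta\le\frac{4}{4L+\sqrt{KL+8L^2}+\sqrt{KL}} .$$
The right side tends to $0$ as $K\to\infty$. In contrast, (H₀) holds for every $K$ when $L\eta\le1/(3+\sqrt3)$. To see this, note that $t_1=\eta$ and $\omega(0,\eta)\le L\eta^2/2$, and apply Lemma 1(b) at $t_1$ with the triple $(3L,2L,0)$.

Criteria independent of $K$ are known for the ordinary Newton method [6, 7, 8]. For arbitrary switching, Lemma 1(c) and Theorem 2 identify the best one over all families: it is exactly $L\eta\le1/6$.

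**Case 2: damping.** For the same $\Sigma$, Theorem 1(i) gives a solution of $A^{\#}f(x)=0$ for all factors $\theta_n\in[0,1]$ with $\sum\theta_n=\infty$. The constants do not depend on the factors. In [1, Case 3], the quantity $|1-1/\theta_n|$ must be absorbed into $M$ and $\mu_0$.

**Case 3: Levenberg–Marquardt shifts.** Let $X=Y$, and let the spectrum of $A_0$ lie in the open right half-plane. Take $\Sigma=\{(bI+A_0)^{-1}:b\ge0\}$. The undamped method is
$$x_{n+1}=x_n-(b_nI+A(x_n))^{-1}f(x_n).$$
This is the method of [1, Case 4], also known as pseudo-transient continuation [9]. We use the norm $\pi(y)=\int_0^\infty\|e^{-tA_0}y\|\,dt$, familiar from semigroup stability theory. For $\Gamma=(bI+A_0)^{-1}$ we have $T_\Gamma=b\Gamma$ and $\Gamma y=\int_0^\infty e^{-bt}e^{-tA_0}y\,dt$. Hence
$$\|\Gamma y\|\le\int_0^\infty e^{-bt}\|e^{-tA_0}y\|\,dt,\qquad\pi(T_\Gamma y)\le\int_0^\infty(1-e^{-bt})\|e^{-tA_0}y\|\,dt .$$
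So $\pi$ satisfies (2.9). If $A_0=I$, it is the original norm.

When the hypotheses of Theorem 1(i) hold in $\pi$, the method converges for all $b_n\ge0$. If $\sum1/(1+b_n)=\infty$, then $f(x^*)=0$, by (2.17) with $\mathcal J=I$ and $\kappa_n=1/(b_n+\|A_0\|)$. The analysis in [1] requires $|b_n|\le\mu_0<1$.

**Case 4: blocks in $\ell^1$.** Let $X$ be an $\ell^1$ space and let $A_0$ be invertible. For a set $B$ of indices let $P_B$ be the coordinate projection, and let $\Sigma$ consist of all the outer inverses $P_BA_0^{-1}$. An undamped step solves the linearized equations of $A_0^{-1}f=0$ indexed by $B$ for the unknowns indexed by $B$.

The norm $\pi(y)=\|A_0^{-1}y\|$ satisfies (2.9) with equality. So (C) holds with the same constants as for the full Newton-like method. Under the hypotheses of Theorem 1(i), blocks of any sizes may be used in any order. If the steps are undamped and each index is used infinitely often, then (2.17) with $\mathcal J=P_{\{j\}}A_0^{-1}$ gives $f(x^*)=0$.

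**Case 5: finite families of matrices.** Here the seminorm is finite for every family that works on all linear problems.

**Proposition 3.** *Let $X,Y$ be finite-dimensional, and let $\Sigma$ be a finite set of outer inverses of $A_0$. Then $\|\cdot\|_\Sigma$ is finite on $Y$ if and only if the undamped method with $A\equiv A_0$ and $x_0=0$ converges for every $f(x)=y+A_0x$ and every order. This is the case if all the $A_0\Gamma$ are orthogonal projections for one inner product on $Y$.*

**Proof.** The residuals satisfy $y_{k+1}=T_{\Gamma_k}y_k$, and the steps are $-\Gamma_ky_k=\Gamma_k(y_{k+1}-y_k)$. A finite seminorm makes the steps summable.

For the converse we use the following theorem of [13]. If every trajectory $y_{k+1}=T_ky_k$ of a finite set of square matrices satisfies $y_{k+1}-y_k\to0$, then there is a constant $C$ such that every trajectory satisfies $\sum\|y_{k+1}-y_k\|\le C\|y_0\|$. Convergence of the method implies this hypothesis, and then $\|y\|_\Sigma\le C\max_\Sigma\|\Gamma\|\,\|y\|$. For orthogonal projections the hypothesis follows from $\sum\|y_{k+1}-y_k\|^2\le\|y_0\|^2$. ∎

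The last assertion covers outer inverses given by least squares on overlapping column blocks of an arbitrary matrix $A_0$.

**Example 1.** It is not enough to impose the conditions of [1] on each member of $\Sigma$ separately. Let $f(x)=x$ on $\mathbb R^2$ and $A\equiv I$. Put $\Gamma_i=I-T_i$, where $T_1(u,v)=(2v,v)$ and $T_2(u,v)=(u,2u)$. Each $\Gamma_i$ is an outer inverse, and used alone it terminates in one step. Alternating them from $(0,\varepsilon)$ multiplies the second coordinate by $4$ in every cycle, however small $\varepsilon>0$ is.

**Example 2.** In real $\ell^1(\mathbb Z)$ consider
$$f(x)=x-\tfrac12\,x*x-y-\varepsilon|x|=0 .\tag{3.1}$$
Here $*$ is convolution, $|x|$ is taken coordinatewise, $y\ge0$, $\|y\|=\eta>0$ and $0\le\varepsilon<1$. Take $G(x)=-\varepsilon|x|$, $A=F'$ and $z=x_0=0$. Case 4 applies with $K=L=1$, $M=\ell=0$ and $\mu=\varepsilon$. By Lemma 1(b), (H) holds if
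$$2\eta\le(1-\varepsilon)^2.\tag{3.2}$$
Under (3.2), the rank-one steps
$$x(j)\leftarrow x(j)-\frac{f(x)(j)}{1-x(0)}$$
therefore converge to a solution of the full system (3.1), in every order that visits each $j$ infinitely often. With a fixed outer inverse of finite rank, the theorem of [1] guarantees only finitely many scalar equations.

Conversely, let $x$ solve (3.1) and put $S=\sum_jx(j)$. Summing the coordinates gives
$$S=\tfrac12S^2+\eta+\varepsilon\|x\|\ge\tfrac12S^2+\eta+\varepsilon S,$$
which forces (3.2). So the rank-one method solves (3.1), in every such order, whenever the equation has a solution at all.
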